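# Minimax Limits of Variance-Guided Sparse Prediction With an Arbitrary Nonlinear Mean

Claude

*Autonomous unpublished manuscript*

**Keywords:** heteroscedasticity | high dimensionality | minimax regret | misspecification | nonlinearity

## ABSTRACT

Variance modeling can improve sparse regression when the mean is exactly linear. We determine what it can guarantee when the shape of the mean is unrestricted. The criterion is expected squared prediction error in excess of that of the best $s$-sparse linear predictor. The analyst knows $s$, a ranking of the observations by noise level, and a second-moment envelope along that ranking. We find the minimax regret, up to constants, for all sample sizes, dimensions, sparsity levels, and monotone envelopes. The upper bound requires a well-conditioned design with bounded conditional fourth moments. The lower bound also requires that half of the predictors be independent and symmetric. The rate is attained in polynomial time by a linear backbone with corrections on nested variance groups. We also find the optimal rate among linear predictors, which can be worse by a power of the sample size. Finally, for a fixed bounded envelope, independent symmetric predictors, and sub-Gaussian data, variance guidance cannot improve even the leading constant of unweighted soft-thresholding when $p/s\to\infty$ and $s\log(p/s)=o(n)$.

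## 1 | Introduction

Observations in a regression study are rarely equally reliable, and theory has treated this fact in two ways. One line of work assumes a linear mean and shows that modeling the variance improves estimation [1–3]. The other drops linearity and competes with the best linear or sparse predictor, but summarizes the noise by a single level [4–7]. The two are hard to combine, because covariate-dependent weights change the target of a misspecified fit [8].

The VarGuid method of Liu and Lu [9] operates between these settings. It starts from the sparse model

$$Y_i=X_i^\top\beta+(X_i^\top\gamma)\varepsilon_i. \tag{1}$$

Its authors stress that an omitted nonlinear term can look like heteroscedasticity (see also [10]). They therefore follow a reweighted Lasso with corrections on artificial groups. In their genomic example, the root mean squared error of the Lasso falls from 8.74 to 7.65 with 50 genes, but only from 7.118 to 7.108 with 20 133 genes. Their theory concerns a quasi-likelihood and covers only the first stage. It leaves open how much variance information can reduce squared prediction error when linearity is in doubt, and whether group corrections are needed to use it.

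We answer these questions in the minimax sense, under the design conditions of Section 2, with three results. First, we determine the optimal regret over all predictors for every monotone variance profile. Second, we determine it over linear predictors, including every weighted Lasso. Among these, no weighting improves the rate obtained by discarding the noisiest observations and fitting the rest robustly. Group corrections can improve it by an unbounded factor. Third, for a fixed bounded profile in the very sparse regime, the exact minimax constant is attained without using the ranking.

Section 2 states the results, and Section 3 describes the optimal predictor. Section 4 works out two variance profiles, and Section 5 concludes. Proofs are in the appendices.

## 2 | The Minimax Regret of Variance-Guided Prediction

### 2.1 | Loss Function and Distribution Class

We observe $n\ge3$ independent copies of $(U,X,Y)$, where $X\in\mathbb R^p$ and $U$ is uniform on $(0,1)$. The covariate $U$ is a *variance rank*, with small values marking noisy observations. In Equation (1), it is the upper-tail rank of $|X^\top\gamma|$, with ties broken at random.

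Fix the law of $(U,X)$ and a nonincreasing function $v:(0,1)\to[0,\infty)$, and put $\sigma=\sqrt v$. Let $\mathcal P(v)$ contain all conditional laws of $Y$ with $\mathbb EY^2<\infty$ and

$$\mathbb E(Y^2\mid U)\le v(U),\qquad \mathbb E(X_j^2Y^2\mid U)\le v(U)\,\mathbb E(X_j^2\mid U)\quad(1\le j\le p).$$

Both inequalities hold if $\mathbb E(Y^2\mid U,X)\le v(U)$. The envelope thus covers the mean and the noise together, and the mean may have any shape. For $1\le s\le p$, the regret of a predictor $\hat f$ is

$$\operatorname{Reg}(\hat f)=\mathbb E\{Y-\hat f(U,X)\}^2-\min_{\|\beta\|_0\le s}\mathbb E(Y-X^\top\beta)^2,$$

where the expectation covers the training sample and a new observation. Define

$$\mathcal R=\inf_{\hat f}\ \sup_{\mathcal P(v)}\operatorname{Reg}(\hat f).$$

Let $\mathcal R_{\rm lin}$ be the same quantity with $\hat f$ restricted to the form $x^\top\hat\theta$. Here $\hat\theta$ is any function of the data and need not be sparse.

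### 2.2 | Theoretical Guarantees

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms.

**Assumption 1** (Regularity). For some $\kappa\ge2$ and every $h\in\mathbb R^p$,

$$\mathbb E\big[(h^\top X)^2\mathbf 1\{U>1/2\}\big]\ge|h|^2/\kappa,\qquad \mathbb E\{(h^\top X)^4\mid U\}\le\kappa^2|h|^4 .$$

**Assumption 2** (For lower bounds). At least half of the coordinates of $X$ are symmetric with unit variance, mutually independent, and jointly independent of $U$ and the remaining coordinates.

The remaining coordinates may include an intercept and the variables that drive the variance. Except in Theorem 3 and its proof, the constants in $\lesssim$ and $\asymp$, and those denoted by $c$ or $C$, depend only on $\kappa$. Put

$$\alpha=\frac sp,\qquad \ell=\log\frac e\alpha,\qquad \delta=\min\Big\{1,\frac{s\ell}n\Big\},\qquad \rho=\max\Big\{1,\frac pn\Big\},\qquad r=\alpha\rho\log(e\rho).$$

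The rate has two terms:

$$M=\frac sn\sup_{r\le q\le1}\Big\{\log\Big(\frac{eq}\alpha\Big)\int_{q/2}^1v(u)\,du\Big\},\qquad H=\min\Big\{1,\frac pn\Big\}\int_0^{r\wedge1}\sigma(u)\int_{u/(2\rho)}^u\sigma(t)\,dt\,du,$$

with $M=0$ if $r>1$.

**Theorem 1** (Minimax regret). *Under Assumption 1, the predictor in Algorithm 2 has regret at most $C(M+H)$ on $\mathcal P(v)$. It runs in polynomial time and uses $s$, $v$, and $\kappa$, but not the law of $X$. Under Assumptions 1 and 2, for all $n,p,s$, and $v$,*

$$\mathcal R\asymp M+H .$$

*In particular, $\mathcal R$ is infinite exactly when $H$ is.*

The term $M$ is the cost of variable selection. Noise near rank $q$ is charged $\log(eqp/s)$ instead of $\log(ep/s)$, as if there were only $qp$ candidate variables. The term $H$ is the cost of the noisiest observations. For constant $v$, the sum has the familiar order $v\delta$.

**Theorem 2** (Linear predictors). *Under Assumptions 1 and 2,*

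$$\mathcal R_{\rm lin}\asymp\delta\int_{\delta/2}^1v(u)\,du+\Big(\int_0^\delta\sigma(u)\,du\Big)^2 .$$

*This rate is attained by Algorithm 1 applied to the observations with $U>\delta/2$.*

For a fixed bounded profile, both rates have the same order. Any remaining benefit would have to appear in the constant, which the next result determines.

**Theorem 3** (Exact constant). *Let $v$ be fixed and bounded, with $\bar v=\int_0^1v>0$, and let Assumption 2 hold for all $p$ coordinates. Suppose each $X_j$ has sub-Gaussian norm at most a fixed $B_0$, and restrict $\mathcal P(v)$ to responses with the same property. Take $B_0$ large enough to admit every $Y$ with $Y^2\le\sup v$. If $p/s\to\infty$ and $s\ell/n\to0$, the minimax regret over all predictors is*

$$\{2+o(1)\}\,\bar v\,\frac{s\log(p/s)}n .$$

*It is attained by soft-thresholding $n^{-1}\sum_iX_iY_i$, which ignores the ranks.*

**Remark 1.** Suppose in Theorem 3 that the mean is exactly linear and $\inf v>0$. The same upper bound, applied to $Y/\{v(U)\int v^{-1}\}$, replaces $\bar v$ by the harmonic mean $(\int v^{-1})^{-1}$. Theorem 3 shows that none of this gain can be guaranteed without linearity. To first order, the means that remove it are small interactions $v(U)X_j$.

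The last result concerns the two explanations of apparent heteroscedasticity raised in [9].

**Proposition 1** (Nonlinearity alone is as hard). *The lower bounds in Theorems 1–3 remain valid when the class is restricted to noiseless responses $Y=f(U,X)$.*

#### 2.2.1 | Novelty of the Results

The closest earlier results are the optimal rates of linear and sparse aggregation [4, 5], the sharp oracle inequalities for the Lasso and Slope [6], and the analysis of misspecified least squares under a constant second-moment envelope [7]. To our knowledge, the dependence of sparse regret on a general variance profile has not been determined. Long [8] improves on least squares under misspecification when the variances are independent of the predictors and do not enter the mean. Nonlinear predictors are also known to help when the design is irregular [11, 12]. In Theorem 1 they help even for a standard Gaussian design.

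Theorem 1 is the main contribution. The rate in Theorem 2 resembles those for heavy-tailed regression [13]. Theorem 3 adapts the classical argument for the constant $2\log(p/s)$ [14, 15] to heteroscedastic data with an unrestricted mean.

## 3 | Nonlinear Prediction With Nested Variance Groups

Split the sample into three parts of size $\lfloor n/3\rfloor$. A *clipped mean* is a sample mean taken after truncating each term. The truncation level is that of Lemma 1 in Appendix A, with the second-moment bound supplied by Equation (A1).

### 3.1 | The Linear Backbone

The backbone is a proximal-gradient version of the Lasso that uses growing batches and decreasing penalties, in the spirit of [16]. Put

$$\omega=\frac{\kappa-1/\kappa}{\kappa-1/(2\kappa)},\qquad c_1=\frac{1-\sqrt\omega}6 .$$

**ALGORITHM 1** | Backbone on $\{U>q\}$, for $q\le1/2$ and penalty $\lambda$.

1. If $c_1n\le s\ell$, return $\hat\theta=0$.
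2. Put $T=\int_q^1v$, $\mathcal B=\{\theta:|\theta|\le4\kappa\sqrt{\kappa T}\}$, and $\theta_0=0$.
3. From the first part, form disjoint batches of sizes $n_t=\lfloor c_1n\omega^{(N-t)/2}\rfloor$, $1\le t\le N$. Take $N$ as large as possible subject to $n_1\ge1$. Put $\lambda_t=\lambda\omega^{-(N-t)/4}$.
4. Let $\tilde g_t$ be the coordinatewise clipped mean of $X(Y-X^\top\theta_{t-1})\mathbf 1\{U>q\}$ on batch $t$, and set
$$\theta_t=\arg\min_{\theta\in\mathcal B}\big\{\kappa|\theta-\theta_{t-1}|^2-2\theta^\top\tilde g_t+6\lambda_t|\theta|_1\big\}.$$
5. Return the average $\hat\theta$ of $\theta_1,\dots,\theta_N$ with weights proportional to $\omega^{N-t}$.

Step 4 is soft-thresholding followed by projection onto a ball.

### 3.2 | The Group Corrections

For $k\ge0$, let

$$q_k=2^{-k},\qquad I_k=(q_{k+1},q_k],\qquad \ell_k=\log(eq_k/\alpha),$$

and let $K$ be the least $k$ with $q_k<2r$. Put $A=96\kappa$. Choose an integer $k_*=k_*(\kappa)\ge1$ such that

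$$32\kappa A^2\,2^{-k_*}x^{1/4}\log^5(e/x)\le1\quad\text{for all }0<x\le1. \tag{2}$$

Finally, set

$$k_1=\max(K,k_*),\qquad k_0=\min\big\{k_1,\ k_*+\lceil\tfrac34\log_2(1/\alpha)\rceil\big\},\qquad m=\lceil\log_2\rho\rceil .$$

**ALGORITHM 2** | Prediction with nested variance groups.

1. Set $s\lambda^2=C_2(M+H)$ for a large constant $C_2$. Obtain $\hat\theta$ from Algorithm 1 with $q=q_{k_0}$.
2. Put $Z=X(Y-X^\top\hat\theta)$. For $k\ge k_0$, let $\hat b_k$ be the ordinary mean of $Z\mathbf 1\{U\in I_k\}$ on the third part.
3. *Middle groups*, $k_0\le k<k_1$. Let $\tilde B_{kj}$ be the clipped mean of $Z_j\mathbf 1\{q_{k+1}<U\le q_{k_0}\}$ on the second part. Call $j$ *selected at level $k$* if $|\tilde B_{ij}|>\lambda$ for some $k_0\le i\le k$. Set $d_{kj}=w_{kj}\hat b_{kj}$, where $w_{kj}=A\ell_k^2$ if $j$ is selected and $w_{kj}=\sqrt\alpha$ otherwise.
4. *Noisiest groups*, $k\ge k_1$. Set $d_k=A\sum_{k_1\le i\le k-m}\hat b_i$.
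5. For $u\in I_k$, predict $x^\top(\hat\theta+d_k)$, with $d_k=0$ for $k<k_0$.

Two facts explain the construction. Let $b_k$ be the population version of $\hat b_k$. A correction $d_k$ changes the risk by $-2d_k^\top b_k+O(q_k|d_k|^2)$, so its variance is discounted by the size of the group. Also,

$$2\sum_k\sum_{i\le k}b_i^\top b_k=\Big|\sum_kb_k\Big|^2+\sum_k|b_k|^2. \tag{3}$$

The benefit of pooling groups can therefore be collected while passing information only from quieter groups to noisier ones.

#### 3.2.1 | Connection to Earlier Methods

The division into a fixed backbone and group corrections comes from [9]. Here the groups are ranges of the variance rank, and the corrections change slopes. Equation (3) is a quadratic relative of the "be the leader" inequality [17], with noise level in place of time. Because variance is discounted, the best bias–variance balance differs across groups. That trade-off is studied for sparse normal means in [18].

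## 4 | Two Illustrations

Both examples evaluate Theorems 1 and 2 under Assumptions 1 and 2.

### 4.1 | A Small Noisy Subgroup

Let $v(u)=\mathbf 1\{u\le q\}$, with $p\le n$ and $\delta\le q\le1$. Then

$$\mathcal R\asymp\frac{qs}n\log\Big(1+\frac{qp}s\Big),\qquad \mathcal R_{\rm lin}\asymp\frac{qs}n\log\frac{ep}s .$$

The ratio $\mathcal R_{\rm lin}/\mathcal R$ is unbounded. When $q\le s/p$, the optimal regret has order $q^2p/n$. Competing with all linear predictors is then no harder, up to constants, than competing with the $s$-sparse ones.

### 4.2 | Power-Law Variance

Let $v(u)=u^{-\nu}$ and $s\ell\le n$. Table 1 gives the rates, with constants that may depend on $\nu$.

**TABLE 1** | Minimax regret for a power-law envelope.

| Regime | All predictors | Linear predictors |
|---|---|---|
| $0\le\nu<1$ | $\delta$ | $\delta$ |
| $\nu=1$ | $\delta\log(e/r)$ | $\delta\log(e/\delta)$ |
| $1<\nu<2$, $p\le n$ | $(s/n)(p/s)^{\nu-1}$ | $\delta^{2-\nu}$ |
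| $1<\nu<2$, $p>n$ | $\{(s/n)\log(ep/n)\}^{2-\nu}$ | $\delta^{2-\nu}$ |

In the third row, group corrections restore the $1/n$ rate and gain a factor of order at least $(n/p)^{\nu-1}$. The price of dimension there is polynomial rather than logarithmic. In the last row, the gain is bounded once $p\ge n^{1+c}$ for a fixed $c>0$.

## 5 | Conclusions

When the mean is unrestricted, the two stages of variance-guided prediction play different roles. Under our assumptions, reweighting a linear fit has no better worst-case rate than trimming a robust one. Corrections on variance groups can do much better when noise is concentrated, and they attain the minimax rate. For fixed bounded heteroscedasticity in the setting of Theorem 3, neither stage improves the minimax constant.

These are worst-case statements about expected error, and they do not exclude gains at particular distributions. We have treated the ranks, the envelope, and the sparsity as known, and the constants in Algorithm 2 are not tuned for practice. Adaptation to these quantities and extension to ill-conditioned designs remain open.

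## Appendix A | Upper Bounds in Theorems 1 and 2

We may assume that the claimed bound is finite and that $v\not\equiv0$. Assumption 1 gives $\mathbb E(XX^\top\mid U)\preceq\kappa I$ and, for fixed $\theta$,

$$\begin{aligned}\mathbb E\{X_j^2(Y-X^\top\theta)^2\mid U\}&\le2\kappa v(U)+2\kappa^2|\theta|^2,\\ \big|\mathbb E\{X(Y-X^\top\theta)\mid U\}\big|&\le\sqrt\kappa\,\sigma(U)+\kappa|\theta|.\end{aligned}\tag{A1}$$

### A.1 | Clipped Means and the Backbone

**Lemma 1.** *Let $\mathbb EV^2\le\tau$, $L\ge1$, and $\lambda^2\ge216\tau L/n'$. Let $\tilde V$ be the mean of $n'$ independent copies of $V$, each clipped to $[-4\tau/\lambda,4\tau/\lambda]$. Then*

$$\mathbb P(|\tilde V-\mathbb EV|>x\lambda)\le2e^{-8xL}\qquad(x\ge1/2).$$

*Proof.* The clipping bias is at most $\lambda/4\le x\lambda/2$. Bernstein's inequality bounds the probability of a further deviation $x\lambda/2$ by

$$2\exp\Big\{-\frac{n'x^2\lambda^2}{8\tau+32\tau x/3}\Big\}\le2\exp\Big\{-\frac{n'x\lambda^2}{27\tau}\Big\}.\qquad\blacksquare$$

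For the cutoff $q$ of Algorithm 1, put

$$\Sigma_\circ=\mathbb E(XX^\top\mathbf 1\{U>q\}),\qquad b_\circ=\mathbb E(XY\mathbf 1\{U>q\}),\qquad Q(\theta)=\theta^\top\Sigma_\circ\theta-2\theta^\top b_\circ .$$

Then $I/\kappa\preceq\Sigma_\circ\preceq\kappa I$ and $|b_\circ|\le\sqrt{\kappa T}$.

**Lemma 2.** *Suppose $s\lambda^2\ge CT\delta$ for a large enough $C$. Then $|\hat\theta|^2\lesssim T$. For every $s$-sparse $\beta$, with $h=\beta-\hat\theta$,*

$$\mathbb E\Big\{Q(\hat\theta)-Q(\beta)+4\lambda|h|_1+\frac{|h|^2}{8\kappa}\Big\}\lesssim s\lambda^2. \tag{A2}$$

*Proof.* The first claim holds because $\hat\theta\in\mathcal B$. If the algorithm stops in Step 1, then $\delta\ge c_1$. The expression in braces is then at most

$$-\frac{|\beta|^2}{2\kappa}+(2|b_\circ|+4\lambda\sqrt s)|\beta|\lesssim T+s\lambda^2\lesssim s\lambda^2 .$$

Otherwise $\delta=s\ell/n$. First take $\beta\in\mathcal B$, and write $h_t=\beta-\theta_t$ and $g_t=b_\circ-\Sigma_\circ\theta_{t-1}$. Expanding $Q$ at $\theta_{t-1}$ gives

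$$Q(\theta_t)-Q(\beta)\le2g_t^\top h_t+\kappa|\theta_t-\theta_{t-1}|^2-|h_{t-1}|^2/\kappa .$$

Strong convexity of the problem in Step 4 gives

$$\kappa|\theta_t-\theta_{t-1}|^2\le\kappa|h_{t-1}|^2-\kappa|h_t|^2-2\tilde g_t^\top h_t+6\lambda_t(|\beta|_1-|\theta_t|_1).$$

Let $e_t$ have coordinates $(|\tilde g_{tj}-g_{tj}|-\lambda_t)_+$. By (A1) and Lemma 1, with $\tau=CT$ and $L=\ell$, we have $\mathbb E|e_t|^2\lesssim p\lambda_t^2e^{-8\ell}\le s\lambda_t^2$. Moreover,

$$(g_t-\tilde g_t)^\top h_t\le\lambda_t|h_t|_1+|e_t||h_t|,\qquad |\beta|_1-|\theta_t|_1\le2\sqrt s\,|h_t|-|h_t|_1 .$$

Define the convex function

$$\Phi_\beta(\theta)=Q(\theta)-Q(\beta)+4\lambda|\beta-\theta|_1+\frac{|\beta-\theta|^2}{4\kappa}.$$

Combining the preceding inequalities and using $\lambda_t\ge\lambda$ yields

$$\mathbb E\Phi_\beta(\theta_t)\le\Big(\kappa-\frac1{2\kappa}\Big)\big(\omega\,\mathbb E|h_{t-1}|^2-\mathbb E|h_t|^2\big)+Cs\lambda_t^2 .$$

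Multiply by $\omega^{N-t}$, sum, and use convexity. Since $\omega^N\lesssim n^{-2}$ and $|\beta|^2\lesssim T$,

$$\mathbb E\Phi_\beta(\hat\theta)\le\kappa\omega^N|\beta|^2+Cs\lambda^2\sum_t\omega^{(N-t)/2}\lesssim s\lambda^2 .$$

If $\beta\notin\mathcal B$, then $Q(\beta)\ge|\beta|^2/(2\kappa)$. The left side of (A2) is then at most

$$\mathbb E\Phi_0(\hat\theta)-\frac{|\beta|^2}{4\kappa}+4\lambda\sqrt s\,|\beta|\lesssim s\lambda^2.\qquad\blacksquare$$

*Upper bound in Theorem 2.* Take $q=\delta/2$ and $s\lambda^2=CT\delta$. Let $b'=\mathbb E[X(Y-X^\top\hat\theta)\mathbf 1\{U\le q\}\mid\hat\theta]$. The regret against $\beta$ is at most $\mathbb E\{Q(\hat\theta)-Q(\beta)+2h^\top b'\}$, which by (A2) is at most $Cs\lambda^2+8\kappa\mathbb E|b'|^2$. Since $T\le v(u)$ for $u\le q$, (A1) gives $|b'|\lesssim\int_0^q\sigma$. ∎

### A.2 | A Dyadic Form of the Rate

Put $v_k=v(q_{k+1})$ and $a_k=q_k\sqrt{v_k}$. Then $v\le v_k$ on $I_k$ and $v\ge v_k$ on $I_{k+1}$. For $k<K$ we have $q_k/2\ge r\ge\alpha$. Taking $q=q_k/2$ in the definition of $M$ gives

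$$\frac sn\,\ell_k\sum_{i\le k}q_iv_i\lesssim M\qquad(k<K). \tag{A3}$$

Partition $\{K,K+1,\dots\}$ into consecutive windows $\mathcal J$ of length $m'=1+\lfloor\frac12\log_2\rho\rfloor$. Define

$$W=\sum_{\mathcal J}\Big(\sum_{k\in\mathcal J}a_k\Big)^2,\qquad W_t=\sum_{i,k\ge K,\ |i-k|\le t}a_ia_k .$$

Since $m+1\le3m'$, the inequality $2xy\le x^2+y^2$ gives $W\le W_{\lfloor\log_2\rho\rfloor}\le W_{m+1}\le7W$.

The domain of integration in $H$ is covered by the rectangles $I_i\times I_k$ with $K\le i\le k\le i+m+1$. It contains the part $\{t\le u\}$ of $I_{i+1}\times I_{k+1}$ whenever $K\le i\le k\le i+\log_2\rho$. Hence

$$H\asymp\min(1,p/n)\,W\asymp\min(1,p/n)\,W_{m+1}. \tag{A4}$$

We now check that $T\delta\lesssim M+H$ for $q=q_{k_0}$, so that Lemma 2 applies in Algorithm 2. We have $T\le\sum_{k<k_0}q_kv_k$, and we split this sum in two.

- If $k<\min(k_0,K)$, then $q_k\ge\max(\alpha,2^{-k_*}\alpha^{3/4})$, so $\ell_k\gtrsim\ell$. By (A3), these terms contribute at most $CM$.
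- If $K\le k<k_0$, then $k<k_*$, so $q_kv_k\lesssim a_k^2$. Since $\delta\le\min(1,p/n)$, these terms contribute at most $CH$ by (A4).

### A.3 | Proof of the Upper Bound in Theorem 1

Condition on the first part of the sample. For $k\ge k_0$, let $b_k=\mathbb E(Z\mathbf 1\{U\in I_k\})$. Since $|\hat\theta|^2\lesssim T\le v_k$, (A1) gives

$$\mathbb E(Z_j^2\mathbf 1\{U\in I_k\})\lesssim q_kv_k,\qquad|b_k|\lesssim a_k. \tag{A5}$$

Also $|b_k|^2\le\kappa q_k\mathbb E(Y-X^\top\hat\theta)^2$, so $\sum_k|b_k|<\infty$. Fix an $s$-sparse $\beta$ and put $h=\beta-\hat\theta$. Expanding the square on each group bounds the excess risk over $\beta$ by

$$Q(\hat\theta)-Q(\beta)+2h^\top\sum_{k\ge k_0}b_k-\sum_{k\ge k_0}G_k,\qquad G_k=2d_k^\top b_k-\kappa q_k|d_k|^2. \tag{A6}$$

*Middle groups.* If there are any, then $k_1=K$ and $q_{k_0}\le2^{-k_*}\alpha^{3/4}$. There are at most $2\ell$ of them, and $1\le\ell_k\le\ell$ on each. All sums and maxima over $k$ in this step run over these groups.

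Put $B_{kj}=\sum_{k_0\le i\le k}b_{ij}$. If $C_2$ is large, (A3), (A5), and Lemma 1 give

$$\operatorname{Var}(\hat b_{kj})\le\lambda^2,\qquad\mathbb P(|\tilde B_{kj}-B_{kj}|>x\lambda)\le2e^{-8x\ell_k}\quad(x\ge1/2). \tag{A7}$$

By (2), $\kappa q_kw_{kj}\le1$. After averaging over the third part of the sample, coordinate $j$ therefore contributes at least $\Gamma_j-\Delta_j$ to $\sum_kG_k$, where

$$\Gamma_j=\sum_kw_{kj}b_{kj}^2,\qquad\Delta_j=\kappa\lambda^2\sum_kq_kw_{kj}^2 .$$

Suppose first that $\max_k|B_{kj}|\le\lambda/2$. By (A7), $j$ is selected at level $k$ with probability at most $\sum_{i\le k}2e^{-4\ell_i}\le3e^{-4\ell_k}$. Since $q_k=\alpha e^{\ell_k-1}$,

$$\mathbb E\Delta_j\le\kappa\lambda^2\sum_kq_k\big(\alpha+3A^2\ell_k^4e^{-4\ell_k}\big)\lesssim\alpha\lambda^2 .$$

Otherwise, the Cauchy–Schwarz inequality gives $\sum_kb_{kj}^2\ge\lambda^2/(8\ell)$. All weights are at least $\sqrt\alpha$, so (2) gives

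$$\Delta_j\le2\kappa A^2q_{k_0}\ell^4\lambda^2\le\frac{\sqrt\alpha\,\lambda^2}{16\ell}\le\frac{\Gamma_j}2 .$$

In both cases, $\mathbb E(\Gamma_j-\Delta_j)\ge\mathbb E\Gamma_j/2-C\alpha\lambda^2$.

Write $\sum_kb_k=b^{\rm hit}+b^{\rm miss}$, where $b_j^{\rm hit}$ sums $b_{kj}$ over the levels at which $j$ is selected. Since $\sum_k\ell_k^{-2}\le3$, we have $(b_j^{\rm hit})^2\le3\Gamma_j/A$. Therefore

$$\mathbb E\sum_{k_0\le k<k_1}G_k\ge\frac A6\,\mathbb E|b^{\rm hit}|^2-Cs\lambda^2. \tag{A8}$$

The number $b_j^{\rm miss}$ is zero or equals $B_{kj}$ at a level where $|\tilde B_{kj}|\le\lambda$. Integrating (A7) gives

$$\mathbb E|b_j^{\rm miss}|\le\lambda+\mathbb E\max_k|\tilde B_{kj}-B_{kj}|\le2\lambda .$$

Because $h$ is fixed under the conditioning,

$$2\,\mathbb E(h^\top b^{\rm miss})\le4\lambda|h|_1. \tag{A9}$$

*Noisiest groups.* Sums now run over indices at least $k_1$. Put $b^{\rm tail}=\sum_kb_k$. By (A4) and (A5),

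$$\sum_kq_k\operatorname{tr}\operatorname{Cov}(d_k)\lesssim\frac pn\sum_iq_iv_i\sum_{k\ge i+m}q_k\lesssim\frac pn\,2^{-m}\sum_ia_i^2\lesssim H .$$

By the Cauchy–Schwarz inequality and (2),

$$\kappa\sum_kq_k|\mathbb Ed_k|^2\le\kappa A^2\sum_kq_k(k-k_1+1)\sum_i|b_i|^2\le A\sum_i|b_i|^2. \tag{A10}$$

If $m=0$, Equation (3) gives $2\sum_k(\mathbb Ed_k)^\top b_k=A|b^{\rm tail}|^2+A\sum_k|b_k|^2$, and the last term absorbs (A10). If $m\ge1$, then $p>n$ and

$$2\sum_k(\mathbb Ed_k)^\top b_k=A|b^{\rm tail}|^2-A\sum_{|i-k|<m}b_i^\top b_k .$$

The last sum and (A10) are both at most $CW_{m+1}\lesssim H$. In either case,

$$\mathbb E\sum_{k\ge k_1}G_k\ge A|b^{\rm tail}|^2-CH. \tag{A11}$$

*Conclusion.* We have

$$2h^\top(b^{\rm hit}+b^{\rm tail})\le\frac{|h|^2}{8\kappa}+16\kappa\big(|b^{\rm hit}|^2+|b^{\rm tail}|^2\big),$$

and $A/6=16\kappa$. Insert this inequality, (A8), (A9), and (A11) into (A6). Then average over the first part of the sample and apply (A2). The regret is at most $C(s\lambda^2+H)\lesssim M+H$. ∎

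## Appendix B | Lower Bounds in Theorems 1 and 2

### B.1 | A General Inequality

**Lemma 3.** *Let Assumptions 1 and 2 hold. Let $E_1,\dots,E_L$ be disjoint measurable subsets of $(0,1)$. Let $\bar\sigma$ and $g$ be nonnegative functions vanishing off their union, with $\bar\sigma$ bounded, $\bar\sigma\le\sigma$, and $g^2\le1/(\kappa^2s)$. Put $D_i=n\int_{E_i}g^2$ and $D=\sum_iD_i$. Then*

$$\mathcal R\ge\frac s{512}\sum_i\Big(\int_{E_i}\bar\sigma g\Big)^2-s\alpha e^D\sum_iD_i\int_{E_i}\bar\sigma^2g^2. \tag{B1}$$

*If $L=1$, then also*

$$\mathcal R_{\rm lin}\ge s\Big(\frac1{512}-\alpha De^D\Big)\Big(\int\bar\sigma g\Big)^2. \tag{B2}$$

*Proof.* Let $j$ range over the coordinates in Assumption 2. Draw independent Bernoulli variables $\xi_j$ with mean $\pi=\alpha/2$ and independent uniform signs $\zeta_{ji}$. Set $\theta_j(u)=\xi_j\zeta_{ji}g(u)$ on $E_i$, and set all other entries of $\theta(u)$ to zero. Let

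$$Y=\bar\sigma(U)S,\qquad S\in\{-1,1\},\qquad\mathbb E(S\mid U,X)=\tfrac12\sin\{\theta(U)^\top X\}.$$

Each such law lies in $\mathcal P(v)$. We may reveal $S$ to the analyst. Write $f$ for the regression function and $b=\mathbb E(XY)$. The *gain* of a predictor is the amount by which its risk falls below $\mathbb EY^2$. We compare gains on average over the prior.

*Gain of the sparse comparator.* By symmetry and independence, $b$ is supported on $\{j:\xi_j=1\}$, and

$$b_j=\frac{\xi_j}2\sum_i\zeta_{ji}\int_{E_i}\bar\sigma\,\mathbb E\{X_j\sin(gX_j)\}\prod_{l\ne j:\,\xi_l=1}\mathbb E\cos(gX_l)\,du. \tag{B3}$$

Here $g/2\le\mathbb E\{X_j\sin(gX_j)\}\le g$. If $\sum_l\xi_l\le s$, the product is at least $1-sg^2/2\ge1/2$, and the comparator $b$ has gain $|b|^2$. Given $\xi_j=1$, this event has probability at least $1/2$ by Markov's inequality. The best sparse gain is never negative. Averaging over the signs and summing over at least $p/2$ coordinates gives the first term of (B1).

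*Gain of any predictor.* This is at most $\mathbb E\|\bar f\|^2$, where $\bar f$ is the posterior mean of $f$ and the norm is that of $L^2(U,X)$. Let $O_j$ extract the part of a function that is odd in $x_j$. The $O_j$ are commuting orthogonal projections. The function $\bar f$ changes sign when all these coordinates do, so it has no component that is even in each of them. Hence $\|\bar f\|^2\le\sum_j\|O_j\bar f\|^2$. On $E_i$,

$$O_jf=\tfrac12\,\bar\sigma\,\xi_j\zeta_{ji}\sin(gx_j)\cos\Big(\sum_{l\ne j}\theta_lx_l\Big).$$

Let $\psi_{ji}$ be the posterior mean of $\xi_j\zeta_{ji}$ given the data and the parameters of all other coordinates. Jensen's inequality gives

$$\mathbb E\|\bar f\|^2\le\frac14\sum_{j,i}\mathbb E\psi_{ji}^2\int_{E_i}\bar\sigma^2g^2. \tag{B4}$$

Condition on those other parameters. Let $\mathbb E_0$ denote expectation under $\xi_j=0$. Let $\Lambda_\zeta$ be the likelihood ratio of $\xi_j=1$, with sign vector $\zeta$, against $\xi_j=0$. The marginal likelihood ratio is at least $1-\pi\ge1/2$. Thus, for independent sign vectors $\zeta$ and $\zeta'$,

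$$\mathbb E\psi_{ji}^2\le2\pi^2\,\mathbb E_{\zeta,\zeta'}\big\{\zeta_i\zeta_i'\,\mathbb E_0(\Lambda_\zeta\Lambda_{\zeta'})\big\}.$$

Put $V=\sum_{l\ne j}\theta_lX_l$. On $E_i$, activating coordinate $j$ changes the conditional mean of $S$ by

$$\mu_\zeta=\tfrac12\big[\zeta_i\sin(gX_j)\cos V+\{\cos(gX_j)-1\}\sin V\big].$$

Therefore $\mathbb E_0(\Lambda_\zeta\Lambda_{\zeta'})=(1+\chi)^n$, where

$$\chi=\mathbb E\,\frac{\mu_\zeta\mu_{\zeta'}}{1-\frac14\sin^2V}=\chi_0+\sum_i\zeta_i\zeta_i'\chi_i .$$

The cross terms vanish because they are odd in $X_j$. The coefficients are nonnegative, and $n\chi_i\le D_i$ for $i\ge1$. Since $|\mu_\zeta|\le g|X_j|/2$, we also have $n(\chi_0+\sum_i\chi_i)\le D$. Averaging over $\zeta_i\zeta_i'$ and applying the mean value theorem gives

$$\mathbb E\psi_{ji}^2\le2\pi^2D_ie^D .$$

Together with (B4), this proves (B1).

*Gain of a linear predictor.* The matrix $\mathbb E(XX^\top)$ is block diagonal, with an identity block on the coordinates used. The gain is therefore at most $\mathbb E|\mathbb E(b\mid\text{data})|^2$. For $L=1$, (B3) and Jensen's inequality bound this by $\frac14(\int\bar\sigma g)^2\sum_j\mathbb E\psi_{j1}^2$. This proves (B2). ∎

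### B.2 | The Term $M$

Fix $q\in[r,1]$. The function $x/\log(ex)$ increases on $[1,\infty)$ and is at least $\rho/2$ at $x=\rho\log(e\rho)$. Taking $x=q/\alpha$ gives $\log(eq/\alpha)\le2nq/s$.

Use the single set $E_1=(0,1)$ and, for a small constant $c$, put

$$\bar\sigma(u)=\sigma(u\vee\tfrac q2),\qquad\bar T=\int\bar\sigma^2,\qquad D=c\log(eq/\alpha),\qquad g=\bar\sigma\sqrt{D/(n\bar T)}. \tag{B5}$$

We may assume $\bar T>0$. Since $\bar\sigma^2\le2\bar T/q$, we have $g^2\le4c/s$, so Lemma 3 applies. It gives

$$\mathcal R\ge\frac{s\bar TD}n\Big(\frac1{512}-\frac{2\alpha}qDe^D\Big).$$

For small $c$, the bracket is at least $1/1024$ for every $q\ge\alpha$. Since $\bar T\ge\int_{q/2}^1v$, it follows that $\mathcal R\gtrsim M$.

### B.3 | The Term $H$

Take finitely many of the windows $\mathcal J$ of Section A.2, and set $E_{\mathcal J}=\bigcup_{k\in\mathcal J}I_{k+1}$. On $I_{k+1}\subseteq E_{\mathcal J}$, put $\bar\sigma=\sqrt{v_k}$ and $g=g_0$, where $g_0^2=c\min(1,p/n)/s$.

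These sets have total length less than $r$. Hence $D\le c\log(e\rho)$, and $e^D\le\sqrt{e\rho}$ when $c\le1/2$. For each $k\in\mathcal J$, the length of $E_{\mathcal J}$ is at most $2^{m'}q_k\le2\sqrt\rho\,q_k$. Since $\alpha ng_0^2=c/\rho$,

$$\alpha e^DD_{\mathcal J}\int_{E_{\mathcal J}}\bar\sigma^2g^2\le c\,g_0^2\sum_{k\in\mathcal J}a_k^2,\qquad\Big(\int_{E_{\mathcal J}}\bar\sigma g\Big)^2=\frac{g_0^2}{16}\Big(\sum_{k\in\mathcal J}a_k\Big)^2 .$$

For small $c$, the negative term in (B1) is at most half of the positive one. Letting the number of windows increase gives $\mathcal R\gtrsim sg_0^2W\asymp H$, by (A4). This completes the proof of Theorem 1. ∎

### B.4 | Linear Predictors

If $D\le c\ell$ for a small $c$, the bracket in (B2) is at least $1/1024$. We make two choices, both with $D=cn\delta/s\le c\ell$.

- Taking $g^2=(c/s)\mathbf 1\{u<\delta\}$ and letting bounded $\bar\sigma$ increase to $\sigma$ gives $\mathcal R_{\rm lin}\gtrsim(\int_0^\delta\sigma)^2$.
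- Taking (B5) with $q=\delta$ and this value of $D$ gives $g^2\le2c/s$ and $\mathcal R_{\rm lin}\gtrsim\delta\int_{\delta/2}^1v$.

This completes the proof of Theorem 2. ∎

## Appendix C | Proofs of Theorem 3 and Proposition 1

### C.1 | Theorem 3

Constants here may depend on $v$ and $B_0$. Fix $\eta\in(0,1)$.

*Upper bound.* Let $b=\mathbb E(XY)$ and $\hat b=n^{-1}\sum_iX_iY_i$. Let $\hat\theta$ soft-threshold $\hat b$ at $\lambda$, where $\lambda^2=2(1+\eta)\bar v\log(1/\alpha)/n\to0$. Since $\mathbb E(XX^\top)=I$,

$$\operatorname{Reg}=\mathbb E|\hat\theta-b|^2-\sum_{j\notin\mathcal S}b_j^2,$$

where $\mathcal S$ indexes the $s$ largest $|b_j|$. Each $j\in\mathcal S$ contributes at most $(\lambda+\sqrt{\bar v/n})^2=\{1+o(1)\}\lambda^2$.

Put $e_j=(|\hat b_j-b_j|-\lambda)_+$. Then $|\hat\theta_j-b_j|\le\min(|b_j|,2\lambda)+e_j$, so each $j\notin\mathcal S$ contributes at most $\mathbb E(4\lambda e_j+e_j^2)$. The variable $X_jY$ is subexponential with variance at most $\bar v$. For $x\ge1$ and large $n$, Bernstein's inequality gives

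$$\mathbb P(|\hat b_j-b_j|>x\lambda)\le2\exp\Big\{-\frac{nx\lambda^2}{2\bar v+C\lambda}\Big\}\le2\alpha^{x(1+\eta/2)} .$$

Thus each $j\notin\mathcal S$ contributes $o(\alpha\lambda^2)$, and the regret is at most $\{1+o(1)\}s\lambda^2$.

*Lower bound.* Use the prior of Lemma 3 with one set and

$$\bar\sigma=\sigma,\qquad g=t\sigma,\qquad nt^2\bar v=8(1-\eta)\log(1/\alpha).$$

Take $\pi=J\alpha$ for a fixed $J>4$, and let $N=\sum_j\xi_j$. Then $Nt^2\to0$ in probability, and Chebyshev's inequality gives $\mathbb P(N<s)\le4/J$. By (B3), each active coordinate has $|b_j|\ge(1-CNt^2)t\bar v/2$. Keeping $s$ of them gives an average comparator gain of at least

$$\{1-4/J-o(1)\}\frac{st^2\bar v^2}4=\{1-4/J-o(1)\}\,2(1-\eta)\bar v\,\frac{s\log(1/\alpha)}n .$$

By (B4), the gain of any predictor is at most $Ct^2\sum_j\mathbb E\psi_{j1}^2$. It therefore suffices to show that $\mathbb E\psi_{j1}^2=o(\pi)$ uniformly in $j$. The posterior probability of $\xi_j\zeta_{j1}=\pm1$ is at most $\min(1,\pi\Lambda_\pm)$. Hence

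$$\mathbb E\psi_{j1}^2=\mathbb E(\xi_j\zeta_{j1}\psi_{j1})\le\pi\max_\pm\mathbb E_\pm\min(1,\pi\Lambda_\pm),$$

where $\mathbb E_\pm$ conditions on $\xi_j\zeta_{j1}=\pm1$.

For two signs with means $y,y_0\in[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most $\frac12(y-y_0)^2(1+2y^2+2y_0^2)$. Their log likelihood ratio is bounded in absolute value by $C|y-y_0|$. Here $|y-y_0|\le g|X_j|/2$. Given the other parameters, $\log\Lambda_\pm$ therefore has variance $O(\log(1/\alpha))$ under $\mathbb E_\pm$, and mean at most

$$(1+CNt^2)\,\frac{nt^2\bar v}8=(1+CNt^2)(1-\eta)\log(1/\alpha).$$

Chebyshev's inequality gives $\pi\Lambda_\pm\to0$ in probability, as required. Letting $J\to\infty$ and $\eta\to0$ sufficiently slowly proves the theorem. ∎

### C.2 | Proposition 1

Every law $P$ used in the lower bounds has $Y=\pm\bar\sigma(U)$. Fix such a law and any predictor. Divide $(0,1)$ into $N$ equal cells and attach an independent uniform variable to each. Define $f_N(u,x)=\bar\sigma(u)$ if the variable in the cell of $u$ is at most $P(S=1\mid u,x)$, and $f_N(u,x)=-\bar\sigma(u)$ otherwise. Each realization of $Y=f_N(U,X)$ is a noiseless member of the class.

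Average over $f_N$. Whenever the $n$ training ranks and the test rank fall in distinct cells, the responses have the same conditional law as under $P$. By Fatou's lemma, the lower limit of the average prediction risk as $N\to\infty$ is at least the risk under $P$. The average risk of the best sparse predictor for $P$ equals its risk under $P$. The supremum of the regret over noiseless laws is therefore at least the regret under $P$. ∎

## References

1. A. S. Dalalyan, M. Hebiri, K. Méziani, and J. Salmon, "Learning Heteroscedastic Models by Convex Programming Under Group Sparsity," arXiv:1304.4549 (2013).
2. J. Sharpnack and M. Kolar, "Mean and Variance Estimation in High-Dimensional Heteroscedastic Models With Non-Convex Penalties," arXiv:1410.7874 (2014).
3. D. Baby, A. Das, D. Nagaraj, and P. Netrapalli, "Near Optimal Heteroscedastic Regression With Symbiotic Learning," arXiv:2306.14288 (2023).
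4. A. B. Tsybakov, "Optimal Rates of Aggregation," in *Learning Theory and Kernel Machines* (Springer, 2003), 303–313.
5. P. Rigollet and A. B. Tsybakov, "Exponential Screening and Optimal Rates of Sparse Estimation," *Annals of Statistics* 39 (2011): 731–771.
6. P. C. Bellec, G. Lecué, and A. B. Tsybakov, "Slope Meets Lasso: Improved Oracle Bounds and Optimality," *Annals of Statistics* 46 (2018): 3603–3642.
7. J. Mourtada, "Exact Minimax Risk for Linear Least Squares, and the Lower Tail of Sample Covariance Matrices," *Annals of Statistics* 50 (2022): 2157–2178.
8. J. P. Long, "A Note on Parameter Estimation for Misspecified Regression Models With Heteroskedastic Errors," *Electronic Journal of Statistics* 11 (2017), arXiv:1509.05810.
9. S. Liu and M. Lu, "Variance-Guided Regression for Heteroscedastic Data With a Grouping-Based Extension for Nonlinear Prediction," *Statistics in Medicine* (2026).
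10. A. Buja, L. Brown, R. Berk, et al., "Models as Approximations I: Consequences Illustrated With Linear Regression," *Statistical Science* 34 (2019): 523–544.
11. J. Forster and M. K. Warmuth, "Relative Expected Instantaneous Loss Bounds," *Journal of Computer and System Sciences* 64 (2002): 76–102.
12. J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, "Distribution-Free Robust Linear Regression," *Mathematical Statistics and Learning* 4 (2021): 253–292.
13. Q. Sun, W.-X. Zhou, and J. Fan, "Adaptive Huber Regression," *Journal of the American Statistical Association* 115 (2020): 254–265.
14. D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum Entropy and the Nearly Black Object," *Journal of the Royal Statistical Society, Series B* 54 (1992): 41–81.
15. W. Su and E. Candès, "SLOPE Is Adaptive to Unknown Sparsity and Asymptotically Minimax," *Annals of Statistics* 44 (2016): 1038–1068.
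16. A. Agarwal, S. Negahban, and M. J. Wainwright, "Stochastic Optimization and Sparse Statistical Recovery: Optimal Algorithms for High Dimensions," *Advances in Neural Information Processing Systems* 25 (2012).
17. A. Kalai and S. Vempala, "Efficient Algorithms for Online Decision Problems," *Journal of Computer and System Sciences* 71 (2005): 291–307.
18. A. Derumigny and J. Schmidt-Hieber, "On Lower Bounds for the Bias-Variance Trade-Off," *Annals of Statistics* 51 (2023): 1510–1533.
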